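# Out-of-Distribution Generalization of In-Context Learning Beyond the Span: A Grassmannian Perspective

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Transformers trained for in-context learning (ICL) sometimes solve out-of-distribution (OOD) tasks [1–3]. Kwon et al. [4, 5] gave a geometric account of when this happens. They trained linear attention on task vectors from two subspaces, moved the test subspace along a Grassmannian geodesic between them, and proved that the risk tends to the noise level along the whole path. They describe this both as interpolation between subspaces and as generalization to the span, and they hypothesize that the span is the explanation.

With scalar labels the two descriptions cannot be separated, because the geodesic never leaves the span. With vector labels they can. If the task attached to a subspace is to project onto it, then no interior point of the geodesic is a linear combination of the endpoints. We therefore ask: *does ICL follow the span or the geodesic?*

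We answer this question for one layer of multi-head linear attention. Without regularization, a model with many heads stops at the span. A vanishing amount of spectral weight decay changes the answer for every task distribution: the model solves exactly the tasks generated by linear combinations and the products $AB^\top C$. Above a sharp threshold of order at most $1/n$, where $n$ is the training prompt length, we obtain the optimal model in closed form. No rotation-invariant penalty can guarantee a larger set of tasks.

For scalar labels this set is the span. For two projections it contains the whole geodesic, unless some principal angle is a right angle. With $H$ heads and $r$-dimensional subspaces, prompts of length $\Theta(\lceil r/H\rceil)$ are necessary and sufficient. Ordinary weight decay behaves differently: at acute principal angles, it reaches the geodesic if and only if the angles are all equal.

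## 2 Problem Setup and Theoretical Results

**Problem Setup.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. A task is a matrix $W\in\mathbb R^{p\times d}$. It generates independent examples

$$y_i=Wx_i+\eta_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \eta_i\sim\mathcal N(0,\sigma^2I_p),\quad\sigma>0.\tag{1}$$

Training tasks follow a distribution $\mu$ with $s:=\mathbb E\|W\|^2\in(0,\infty)$. The model has $H$ heads with weights $V_h\in\mathbb R^{p\times p}$ and $Q_h\in\mathbb R^{d\times d}$, and predicts

$$\hat y_{n+1}=\sum_{h=1}^H\frac1n\sum_{i=1}^n(x_{n+1}^\top Q_hx_i)V_hy_i=\Phi\Big(\frac1n\sum_{i=1}^n y_ix_i^\top\Big)x_{n+1},\qquad \Phi(X):=\sum_hV_hXQ_h^\top.\tag{2}$$

On a prompt of length $m$ it normalizes by $m$, and its excess risk is $R_m(W):=\mathbb E\|y_{m+1}-\hat y_{m+1}\|^2-p\sigma^2$. A model is *optimal* if it globally minimizes

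$$J=\mathbb E_{W\sim\mu}R_n(W)+2\lambda s\kappa,\qquad \kappa=\tfrac12\sum_h\big(\|V_h\|_\sharp^2+\|Q_h\|_\sharp^2\big).\tag{3}$$

Taking $\|\cdot\|_\sharp$ to be the spectral norm gives *spectral weight decay* [7]. Taking the Frobenius norm gives *ordinary weight decay*.

Let $\mathcal T$ be the span of the support of $\mu$. The ternary algebra [8] that it generates is

$$\mathcal A=\operatorname{span}\{W_1W_2^\top W_3\cdots W_{2k}^\top W_{2k+1}:\ k\ge0,\ W_j\in\mathcal T\}.\tag{4}$$

Let $\Pi$ be the orthogonal projector of $\mathbb R^{p\times d}$ onto $\mathcal A$, and put $H_0=(pd)^2+1$.

**Main Results.** Our first result identifies the tasks that are solved, for any $\mu$.

**Theorem 1 (Test Risk under the Generated Algebra).** *There is a finite $K=K(\mu,\sigma)$ with the following property. Train $H\ge H_0$ heads with spectral weight decay $\lambda=\lambda_n\to0$, where $n\lambda_n\ge K$. Then, for every test task $W$, the optimal models satisfy*

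$$\lim_{m,n\to\infty}R_m(W)=\|W-\Pi W\|^2.$$

If $p=1$, then $W_1W_2^\top$ is a scalar and $\mathcal A=\mathcal T$. The span hypothesis is thus the scalar case of Theorem 1. For $p>1$ the algebra can be much larger. For example, training on multiples of one positive definite matrix also teaches its inverse and its square root, since both are odd polynomials in it.

The *two-subspace setting* uses the path of [4]. Let $p=d$, let $[U_s\ \ U_{s,\perp}]\in\mathbb R^{d\times2r}$ have orthonormal columns, and let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ with $\theta_i\in(0,\pi/2]$. Put $\theta=\max_i\theta_i$ and

$$U_t=U_s\cos(t\Theta)+U_{s,\perp}\sin(t\Theta),\qquad P_t=U_tU_t^\top.\tag{5}$$

The training task is $\xi P_0$ or $\xi P_1$ with equal probability, where $\xi\sim\mathcal N(0,1)$. We test on $P_t$ for $t\in[0,1]$. When $\theta<\pi/2$, the results for long prompts are as follows.

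| Training | Is the whole geodesic solved? | Result |
|---|---|---|
| No decay, $H\ge H_0$ | No | Proposition 1 |
| Spectral decay, any $H$ | Yes | Theorem 3 |
| Ordinary decay, $H\ge2$ | If and only if $\theta_1=\dots=\theta_r$ | Theorem 4 |
| Tied weights, no decay, any $H$ | Yes | Proposition 3 |

The Appendix gives the precise statements and all proofs.

# Appendix

## A Background: Multi-Head Linear Attention Model

In Equation (2), scores are computed from features and values from labels. The matrix $Q_h$ merges the query and key weights, and $V_h$ merges the value and output weights. For $H=1$ this is the model of Cole et al. [6]. For $p=1$ it is the form taken by the optimal weights in [4]. Appendix E.2 lets the heads read entire tokens.

Let $\zeta=yx^\top-W$ be the fluctuation of one example. Define $v_W(\Phi)=\mathbb E[\|\Phi(\zeta)\|^2\mid W]$ and $v(\Phi)=\mathbb E_\mu v_W(\Phi)$. We write $\|\Phi\|_{\rm HS}$ for the Frobenius norm of $\Phi$ as a linear map on $\mathbb R^{p\times d}$. Let $\mathcal O$ be the compact group of maps $X\mapsto O_1XO_2^\top$ with $O_1,O_2$ orthogonal.

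In the two-subspace setting we use the principal planes [9]. Let $e_i$ and $f_i$ be the $i$-th columns of $U_{1/2}$ and of $-U_s\sin(\Theta/2)+U_{s,\perp}\cos(\Theta/2)$. Put

$$E_i=e_ie_i^\top+f_if_i^\top,\qquad Z_i=e_ie_i^\top-f_if_i^\top,\qquad S_i=e_if_i^\top+f_ie_i^\top,$$

and let $E,Z,S$ be their sums over $i$. With $\tau=2t-1$,

$$P_t=\tfrac12\sum_i\big(E_i+\cos(\tau\theta_i)Z_i+\sin(\tau\theta_i)S_i\big).\tag{6}$$

## B Main Results

### B.1 Without Weight Decay, Attention Stops at the Span

**Proposition 1 (No Weight Decay).** *Let $\lambda=0$ and $H\ge H_0$. Every optimal model satisfies $R_m(W)\ge\operatorname{dist}^2(W,\mathcal T)$ for all $W,m,n$. For $W\in\mathcal T$, $R_m(W)\to0$ as $m,n\to\infty$. In the two-subspace setting, $P_t\notin\mathcal T$ for $0<t<1$, and if all angles equal $\theta$, then*

$$\operatorname{dist}^2(P_t,\mathcal T)=\frac{r(\cos\tau\theta-\cos\theta)^2}{2(1+\cos^2\theta)}.$$

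Thus vector labels alone do not take ICL beyond the span. A model with many heads discards every other direction, because doing so reduces its variance.

### B.2 With Spectral Weight Decay, Attention Generalizes to the Generated Algebra

Theorem 1 follows from an exact statement at finite prompt length. With $W\sim\mu$, let $K$ be the least constant such that

$$\mathbb E\|T\Pi\zeta-\Pi\zeta\|^2\le K\,\mathbb E\|TW-W\|^2\qquad\text{for all }T\in\mathcal O.\tag{7}$$

Lemma 6 shows that $K<\infty$. Put $\rho=v(\Pi)/s$. Taking $T=-\mathrm{id}$ gives $K\ge\rho$.

**Theorem 2 (Exact Solution above a Sharp Threshold).** *Train $H\ge H_0$ heads with spectral weight decay $\lambda\in[0,1)$. All optimal models have the same map $\Phi^\star$. This map is a multiple of $\Pi$ if and only if*

$$\lambda\ge\frac{K-\rho}{n+K}.\tag{8}$$

*In that case $\Phi^\star=\kappa_\star\Pi$ with $\kappa_\star=(1-\lambda)n/(n+\rho)$, and every test task satisfies*

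$$R_m(W)=\|W-\Pi W\|^2+(1-\kappa_\star)^2\|\Pi W\|^2+\kappa_\star^2\,v_W(\Pi)/m.$$

The mechanism is as follows. A model of cost $\kappa$ is a mixture of maps in $\mathcal O$ with total mass $\kappa$. Reproducing a nonzero task requires $\kappa\ge1$, and at $\kappa=1$ every map in the mixture must itself fix that task. These maps preserve the product $AB^\top C$, so they fix all of $\mathcal A$. The variance term then removes everything else.

As a check, take the scalar two-subspace mixture of [4] with $\epsilon=0$ and $\gamma=1/2$. Both $W$ and $\Pi\zeta$ are isotropic on the span, so $K=\rho=2(r+\sigma^2)+1$ and the threshold is zero. At $\lambda=0$ we recover their optimal gain $n/(n+1+2(r+\sigma^2))$.

The algebra is also the most that a rotation-invariant penalty can guarantee.

**Proposition 2 (Limits of Invariant Penalties).** *Take any $H$ and any penalty invariant under $(V_h,Q_h)_h\mapsto(O_1V_h,O_2Q_h)_h$ for orthogonal $O_1,O_2$. If an optimal model exists, then for each $W$ some optimal model has $R_m(W)\ge\|W-\Pi W\|^2$. In the two-subspace setting with $q$ right angles, $\|P_t-\Pi P_t\|^2\ge\frac q2\sin^2(\pi t)$.*

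A right angle is precisely the case in which the shortest geodesic between the two subspaces is not unique.

### B.3 Attention Can Interpolate Along the Geodesic from Short Prompts

The constant $K$ can be large, and Theorem 2 uses many heads. The next result involves neither $K$ nor $d$, and holds for any number of heads.

**Theorem 3 (Test Risk along the Geodesic).** *Consider the two-subspace setting with $\theta<\pi/2$. Train $H\ge1$ heads with spectral weight decay $\lambda\in(0,1)$, and put $b=8(\sigma^2+2)\lceil r/H\rceil$. If $\lambda n\ge b$, then every optimal model satisfies*

$$\max_{t\in[0,1]}\frac{R_m(P_t)}r\le9\lambda^2+\frac{12\,b}{\lambda n\cos^2\theta}+\Big(1+\frac2{\sigma^2}\Big)\frac bm.$$

*Conversely, every model with $H$ heads, however trained, satisfies $R_m(P_t)/r\ge\sigma^2r/(\sigma^2r+Hm)$ for every $t$.*

For fixed $\sigma$, $\theta$ and relative error in $(0,1)$, the required test prompt length is therefore $\Theta(\lceil r/H\rceil)$. Training prompts of the same order suffice. With one head per principal angle, a constant number of examples is enough.

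### B.4 Ordinary Weight Decay Interpolates Only at Equal Principal Angles

Equal principal angles serve only to simplify the formulas in [4]. Here they determine the outcome.

**Theorem 4 (Ordinary Weight Decay).** *Consider the two-subspace setting with $\theta<\pi/2$ and fixed $H\ge2$. Take optimal models under ordinary weight decay, with $\lambda\to0$, $n\lambda\to\infty$ and $m\to\infty$.*

1. *If $\theta_1=\dots=\theta_r$, then $\max_{t\in[0,1]}R_m(P_t)\to0$.*
2. *Otherwise, $\liminf\int_0^1R_m(P_t)\,dt>0$.*

With unequal angles there is a cheaper way to fit the training tasks. A head can read the task in a plane with a wide angle and copy the answer to a plane with a narrow angle. This is correct at both endpoints, and it costs strictly less than any model that is correct along the whole path.

## C Discussion

The span is the scalar instance of an algebraic closure. With vector labels, regularization decides whether attention stops at the span or reaches the rest of that closure, including the geodesics between training subspaces.

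Our results concern global minimizers of the population loss for one linear attention layer, with penalties on the merged weights. We do not analyze training dynamics or depth, and we report no experiments. We do not claim that the rate in $n$ in Theorem 3 is optimal, and Theorem 4 does not quantify the error at unequal angles.

## D Related Work

**OOD Generalization with Scalar Labels.** Zhang et al. [2] analyzed task shifts after full-rank training, and Goddard et al. [3] observed a transition in task diversity. Kwon et al. [4, 5] proved generalization inside the span and failure outside it. High-dimensional analyses treat covariance mismatch [10] and low-rank tasks [11]. In these linear regression settings $\mathcal A=\mathcal T$, so our question does not arise.

**ICL with Vector Labels.** The closest work is that of Cole et al. [6], who study one head and invertible tasks. They prove generalization to all such tasks when the quotients of training tasks have a trivial centralizer. They also give a failure example for simultaneously diagonalizable tasks. The use of commutants to study task shifts is theirs. We determine the exact set of solved tasks and the optimal predictor for arbitrary task distributions, including singular and rectangular tasks. We do so with many heads, where Proposition 1 shows that the architecture alone forces nothing beyond the span. Chen et al. [12] study how softmax heads divide a multi-task regression problem during training.

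**Mathematical Tools.** Convex reformulations of regularized multi-head attention appear in [13]. The fixed points of unital quantum channels are known to form an algebra [14], and Lemma 5 is a standard rectangular version of the double commutant theorem. The comparison step in Lemma 3 is a form of the contraction property of noncommutative Dirichlet forms [15]. The existence of a finite threshold is in the spirit of exact regularization [16].

## E Additional Results

Both results below concern the two-subspace setting with $\theta<\pi/2$ and any fixed $H\ge1$.

### E.1 Result with Tied Weights

Subspace self-attention [17] uses one matrix for the queries, keys, values and outputs of each head. Such tying can replace the penalty.

**Proposition 3 (Tied Weights).** *Let $\lambda=0$ and restrict the model to $V_h=Q_h\succeq0$. Optimal models exist, and $\max_tR_m(P_t)\to0$ as $m,n\to\infty$.*

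### E.2 Result with Unrestricted Tokens

Let $z_i=(x_i,y_i)$ and $G=\frac1n\sum_i z_iz_i^\top$. The multi-head version of the full model in [4] predicts $\Phi(G)x_{n+1}$, where now $V_h,Q_h\in\mathbb R^{d\times2d}$.

**Proposition 4 (Unrestricted Tokens).** *Train this model with spectral weight decay, and let $\lambda\to0$, $n\lambda\to\infty$ and $m\to\infty$. The optimal models satisfy $\max_tR_m(P_t)\to0$.*

## F Deferred Proofs

### F.1 Proofs for Task Shifts

#### F.1.1 Supporting Results

**Lemma 1 (Bias and Variance).** *We have $R_m(W)=\|\Phi W-W\|^2+v_W(\Phi)/m$, and*

$$\sigma^2\|\Phi\|_{\rm HS}^2\le v_W(\Phi)\le(\sigma^2+2\|W\|_{\rm op}^2)\|\Phi\|_{\rm HS}^2.$$

*Proof.* Averaging over the query gives $R_m(W)=\mathbb E\|\Phi(B)-W\|^2$, where $B=\frac1m\sum_i y_ix_i^\top$. The matrix $B-W$ is the mean of $m$ independent centered copies of $\zeta$, which proves the identity. For any matrix $A$,

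$$\mathbb E\langle A,\zeta\rangle^2=\operatorname{Var}(x^\top W^\top Ax)+\sigma^2\|A\|^2=\tfrac12\|W^\top A+A^\top W\|^2+\sigma^2\|A\|^2.$$

So the covariance of $\zeta$ has its eigenvalues in $[\sigma^2,\sigma^2+2\|W\|_{\rm op}^2]$. □

In the next two lemmas, $\kappa$ is the spectral cost. Define the *defect* $D(X)=\kappa\|X\|^2-\langle X,\Phi X\rangle$.

**Lemma 2 (Mixture Representation).** *Every model has $\Phi=\sum_j\omega_jT_j$ with $T_j\in\mathcal O$, $\omega_j\ge0$ and $\sum_j\omega_j=\kappa$. Conversely, every such pair $(\Phi,\kappa)$ is attained with $H_0$ heads. Moreover, $\sqrt D$ is a seminorm and $\|\Phi X-\kappa X\|^2\le2\kappa D(X)$.*

*Proof.* A diagonal matrix with entries in $[-1,1]$ is a convex combination of sign matrices. By the singular value decomposition, any square matrix $V$ is thus $\|V\|_{\rm op}$ times a convex combination of orthogonal matrices. Expanding every head gives a mixture of mass $\sum_h\|V_h\|_{\rm op}\|Q_h\|_{\rm op}\le\kappa$. Split the remaining mass equally between $\mathrm{id}$ and $-\mathrm{id}$.

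Conversely, Carathéodory's theorem reduces any mixture to $H_0$ terms. Each term is a head $(\sqrt{\omega_j}O_1,\sqrt{\omega_j}O_2)$. Finally, $D(X)=\frac12\sum_j\omega_j\|T_jX-X\|^2$. This gives the seminorm property and, by Cauchy–Schwarz, the last inequality. □

**Lemma 3 (Defect along the Geodesic).** *If $\theta<\pi/2$, then for every model and every $t\in[0,1]$,*

$$\sqrt{D(P_t)}\le\frac{\sin(2\theta(1-t))\sqrt{D(P_0)}+\sin(2\theta t)\sqrt{D(P_1)}}{\sin2\theta}.\tag{9}$$

*In particular, $D(P_t)\le\max\{D(P_0),D(P_1)\}/\cos^2\theta$, and $P_t\in\mathcal A$.*

*Proof.* **Comparing matrices with common eigenvectors.** Let $u_i$ be orthonormal vectors, and let $T\in\mathcal O$ be given by $O_1,O_2$. Put $a_{ij}=(u_i^\top O_1u_j)(u_i^\top O_2u_j)$. By Cauchy–Schwarz, the row and column sums of $(|a_{ij}|)$ are at most one. Hence $w_i:=1-\frac12\sum_j(|a_{ij}|+|a_{ji}|)\ge0$. For $X=\sum_i\alpha_iu_iu_i^\top$,

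$$\|X\|^2-\langle X,TX\rangle=\tfrac12\sum_{i,j}|a_{ij}|\big(\alpha_i-\operatorname{sgn}(a_{ij})\alpha_j\big)^2+\sum_iw_i\alpha_i^2.$$

Suppose $Y=\sum_i\beta_iu_iu_i^\top$ satisfies $|\beta_i\pm\beta_j|\le L|\alpha_i\pm\alpha_j|$ for all $i,j$ and both signs. Comparing term by term and summing over the mixture gives $D(Y)\le L^2D(X)$.

**Bounding the midpoint.** Let $0\le t'<t''\le1$ and $c=\cos((t''-t')\theta)>0$. On plane $i$, the matrix $X=P_{t'}+P_{t''}$ has eigenvalues $1\pm\cos((t''-t')\theta_i)$. The matrix $Y=P_{(t'+t'')/2}$ has the same eigenvectors, with eigenvalues $1$ and $0$ respectively.

The larger eigenvalues of $X$ are at least $1+c\ge2c$, and the smaller ones lie in $[0,1-c]$. The comparison therefore holds with $L=1/(2c)$. Writing $\phi(t)=\sqrt{D(P_t)}$ and using the triangle inequality,

$$\phi\Big(\frac{t'+t''}2\Big)\le\frac{\phi(t')+\phi(t'')}{2\cos((t''-t')\theta)}.$$

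**Passing to the whole path.** The right side of Equation (9) satisfies this midpoint relation with equality, and it agrees with $\phi$ at $0$ and $1$. Induction proves Equation (9) for dyadic $t$, and continuity proves it for all $t$. Its two coefficients sum to $\cos(\tau\theta)/\cos\theta\le1/\cos\theta$.

Finally, by Lemmas 2 and 5 we may take $(\Phi,\kappa)=(\Pi,1)$. Then $D(X)=\|X-\Pi X\|^2$ vanishes at $P_0$ and $P_1$, so it vanishes at $P_t$. □

Equation (9) is sharp. At equal angles, the single head $V=Q=S$ has $D(P_t)=r\cos^2(\tau\theta)$, which gives equality for every $t$.

**Lemma 4 (Limits of Optimal Weights).** *Fix $H$ and either penalty. Suppose some model of cost $\kappa_0$ fixes $\mathcal T$ pointwise. If $\lambda\to0$ and $n\lambda\to\infty$, then the optimal weights stay bounded. Every limit point fixes $\mathcal T$ pointwise and has cost at most $\kappa_0$.*

*Proof.* Optimal weights exist because the penalty is coercive. Comparison with the given model yields $\mathbb E\|\Phi W-W\|^2+2\lambda s\kappa\le O(1/n)+2\lambda s\kappa_0$. Hence $\limsup\kappa\le\kappa_0$ and the bias tends to zero. □

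For bounded weights the variance in Lemma 1 is $O(1/m)$. In the asymptotic results it therefore suffices to examine the bias of each limit point.

#### F.1.2 Proof of Proposition 1

With $H\ge H_0$, every linear map $\Phi$ is attainable. By Lemma 1, $J$ is a strictly convex quadratic in $\Phi$. Let $\Pi_{\mathcal T}$ be the orthogonal projector onto $\mathcal T$. By Pythagoras, replacing $\Phi$ by $\Pi_{\mathcal T}\Phi$ lowers $J$ by at least $\sigma^2\|\Phi-\Pi_{\mathcal T}\Phi\|_{\rm HS}^2/n$. So the optimal map has range in $\mathcal T$, which gives the lower bound.

Comparison with the identity gives $\mathbb E\|\Phi W-W\|^2+v(\Phi)/n\le v(\mathrm{id})/n$. Hence $\Phi$ stays bounded and converges to the identity on $\mathcal T$.

The matrix $\alpha P_0+\beta P_1$ has rank $2r$ when $\alpha\beta\ne0$, so the only rank-$r$ projectors in $\mathcal T$ are $P_0$ and $P_1$. At equal angles, $\mathcal T=\operatorname{span}\{E+\cos\theta\,Z,\,S\}$. Its orthogonal complement in $\operatorname{span}\{E,Z,S\}$ is spanned by $N=Z-\cos\theta\,E$. The formula follows from $\|N\|^2=2r(1+\cos^2\theta)$ and $\langle P_t,N\rangle=r(\cos\tau\theta-\cos\theta)$. □

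#### F.1.3 Proof of Theorems 1 and 2

**Reducing to a convex problem.** By Lemma 2, the attainable pairs $(\Phi,\kappa)$ form the convex cone generated by $\{(T,1):T\in\mathcal O\}$. On this cone,

$$J=\mathbb E\|\Phi W-W\|^2+v(\Phi)/n+2\lambda s\kappa.$$

A minimizer exists, by coercivity if $\lambda>0$ and by Appendix F.1.2 if $\lambda=0$. Since $J$ is strictly convex in $\Phi$ and linear in $\kappa$, the optimal $\Phi$ is unique.

By Lemma 5, the cone contains $(\pm\Pi,1)$. Also $\|\Phi X\|\le\kappa\|X\|$ throughout the cone, so the least cost of $c\Pi$ is $|c|$. The best multiple of $\Pi$ thus minimizes $s[(1-c)^2+c^2\rho/n+2\lambda|c|]$. This gives $c=\kappa_\star$, which satisfies

$$\kappa_\star-1+\kappa_\star\rho/n+\lambda=0.\tag{10}$$

The derivative of $J$ at $\kappa_\star(\Pi,1)$ along its own ray vanishes. This point is therefore optimal if and only if the derivative along every generator $(T,1)$ is nonnegative.

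**Simplifying the noise term.** Let $\Gamma$ be the subgroup of $\mathcal O$ that fixes $\mathcal T$ pointwise. For $T\in\Gamma$ we have $O_1W=WO_2$, so

$$T\zeta=(WO_2x+O_1\eta)(O_2x)^\top-W$$

has the same law as $\zeta$. The covariance operator of $\zeta$ therefore commutes with $\Gamma$, and by Lemma 5 with $\Pi$. Thus $\Pi\zeta$ and $\zeta-\Pi\zeta$ are uncorrelated, and $\mathbb E\langle\Pi\zeta,T\zeta\rangle=\mathbb E\langle\Pi\zeta,T\Pi\zeta\rangle$ for every $T\in\mathcal O$.

**Computing the threshold.** Half the derivative along $(T,1)$ is

$$(\kappa_\star-1)\mathbb E\langle W,TW\rangle+\frac{\kappa_\star}n\mathbb E\langle\Pi\zeta,T\Pi\zeta\rangle+\lambda s.$$

Using $\langle X,TX\rangle=\|X\|^2-\frac12\|TX-X\|^2$ and Equation (10), this equals

$$\frac{1-\kappa_\star}2\,\mathbb E\|TW-W\|^2-\frac{\kappa_\star}{2n}\,\mathbb E\|T\Pi\zeta-\Pi\zeta\|^2.$$

It is nonnegative for all $T$ exactly when $K\le n(1-\kappa_\star)/\kappa_\star=(n\lambda+\rho)/(1-\lambda)$, which is Equation (8). Lemma 1 gives the risk formula. For Theorem 1, note that $n\lambda\ge K$ implies Equation (8), and that $\kappa_\star\to1$. □

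#### F.1.4 Proof of Proposition 2

If $\Phi$ is optimal and $T\in\Gamma$, then $T\Phi$ has the same training bias, variance and penalty. So it is also optimal. By Jensen's inequality and Lemma 5,

$$\int_\Gamma\|T\Phi W-W\|^2\,dT\ge\|\Pi\Phi W-W\|^2\ge\|W-\Pi W\|^2.$$

Some $T$ attains at least the average.

For the second claim, let $O$ be the reflection that negates the $q$ columns of $U_s$ with $\theta_i=\pi/2$. Conjugation by $O$ fixes $P_0$ and $P_1$, so it fixes $\mathcal A$. Hence $4\|P_t-\Pi P_t\|^2\ge\|OP_tO-P_t\|^2=2q\sin^2(\pi t)$. □

#### F.1.5 Proof of Theorem 3

**Bounding the training defect.** Expanding the square shows that every model satisfies

$$J-(2\lambda-\lambda^2)s=\mathbb E\|\Phi W-(1-\lambda)W\|^2+2\lambda\,\mathbb ED(W)+v(\Phi)/n.\tag{11}$$

Here $s=r$. Let $H'$ be the largest power of two not exceeding $H$. Divide the principal planes into $H'$ groups, possibly empty, of size at most $\lceil r/H'\rceil\le2\lceil r/H\rceil$. Let $F_a$ be the projector onto group $a$, and let $(\epsilon_{ha})$ be a Hadamard matrix of order $H'$. The heads

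$$V_h=Q_h=\sqrt{(1-\lambda)/H'}\,\sum_a\epsilon_{ha}F_a$$

have cost $1-\lambda$ and compute $X\mapsto(1-\lambda)\sum_aF_aXF_a$.

For this model the first two terms on the right of Equation (11) vanish. Its squared Hilbert–Schmidt norm is at most $8r\lceil r/H\rceil$, so by Lemma 1 the third term is at most $rb/n$. Put $\varepsilon=b/(\lambda n)\le1$. All three terms are nonnegative, so every optimal model satisfies

$$\mathbb E\|\Phi W-(1-\lambda)W\|^2\le r\lambda\varepsilon,\qquad D(P_0)+D(P_1)\le r\varepsilon,\qquad\sigma^2\|\Phi\|_{\rm HS}^2\le rb.$$

**Bounding the test risk.** Since $\kappa r=\mathbb ED(W)+\mathbb E\langle W,\Phi W\rangle$, Cauchy–Schwarz gives

$$|\kappa-(1-\lambda)|\le\varepsilon/2+\sqrt{\lambda\varepsilon}\le\varepsilon+\lambda/2.$$

Thus $\kappa\le2$ and $|\kappa-1|\le\varepsilon+3\lambda/2$. By Lemmas 2 and 3,

$$\|\Phi P_t-P_t\|^2\le4\kappa D(P_t)+2r(\kappa-1)^2\le r\Big(\frac{8\varepsilon}{\cos^2\theta}+4\varepsilon^2+9\lambda^2\Big).$$

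Lemma 1 gives $v_{P_t}(\Phi)\le(1+2/\sigma^2)rb$. Adding bias and variance and using $\varepsilon\le1$ proves the upper bound.

**Proving the lower bound.** The matrix $\sum_h\operatorname{vec}(V_h)\operatorname{vec}(Q_h)^\top$ has rank at most $H$, and its entries are a rearrangement of those of $\Phi$. Its singular value decomposition gives $\Phi(X)=\sum_{h\le H}\gamma_hA_hXB_h^\top$, with $\|A_h\|=\|B_h\|=1$ and $\sum_h\gamma_h^2=\|\Phi\|_{\rm HS}^2$.

Put $a=\langle P_t,\Phi P_t\rangle/r$. Since $|\langle P_tA_hP_t,B_h\rangle|\le1$, we have $r|a|\le\sqrt H\|\Phi\|_{\rm HS}$. Lemma 1 now yields

$$R_m(P_t)/r\ge(1-a)^2+\frac{\sigma^2r}{Hm}a^2\ge\frac{\sigma^2r}{\sigma^2r+Hm}.\qquad\square$$

#### F.1.6 Proof of Theorem 4

Here $\kappa$ is the Frobenius cost. The head $V=Q=E$ fixes $\mathcal T$ at cost $2r$, so Lemma 4 applies. Fix a limit point of the optimal weights.

**Equal angles.** The limit fixes $S=(P_1-P_0)/\sin\theta$, and $S^2=E$. Hence $2r=\langle S,\Phi S\rangle=\sum_h\langle SV_hS,Q_h\rangle$. Since $\|SV_hS\|=\|EV_hE\|$,

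$$\tfrac12\sum_h\|SV_hS-Q_h\|^2+\tfrac12\sum_h\big(\|V_h\|^2-\|EV_hE\|^2\big)=\kappa-2r\le0.$$

It follows that $V_h=EV_hE$ and $Q_h=SV_hS$.

Work on the range of $E$, and put $\Psi(Y)=\sum_hV_hYV_h^\top$. Then $\Phi(X)=\Psi(XS)S$. Because $\Phi$ fixes $S$ and $P_0+P_1=E+\cos\theta\,Z$, the map $\Psi$ fixes $E$ and $S+\cos\theta\,ZS$. Now $\Psi$ commutes with transposition, $S$ is symmetric, $ZS$ is skew-symmetric, and $\cos\theta\ne0$. So $\Psi$ fixes $S$ and $ZS$ separately.

Both matrices are orthogonal on the range of $E$. For $O\in\{S,ZS\}$,

$$\sum_h\|V_hO-OV_h\|^2=2\operatorname{tr}\Psi(E)-2\langle\Psi(O),O\rangle=0.$$

Thus each $V_h$ commutes with $S$ and $Z$, and so with $P_t$. In particular $Q_h=V_h$, and $\Phi(P_t)=P_t\Psi(E)=P_t$.

**Unequal angles.** Suppose $\theta_i<\theta_j$, and write $c_i=\cos\theta_i>c_j=\cos\theta_j>0$. Use two heads, $V_1=Q_1=E-E_i$ and

$$V_2=Q_2=\frac{\cos(\theta_i/2)}{\cos(\theta_j/2)}e_ie_j^\top+\frac{\sin(\theta_i/2)}{\sin(\theta_j/2)}f_if_j^\top.$$

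For $k\in\{0,1\}$, the matrix $V_2$ sends column $j$ of $U_k$ to column $i$ and annihilates the other columns. So this model fixes $P_0$ and $P_1$. Its cost is

$$2r-2+\frac{1+c_i}{1+c_j}+\frac{1-c_i}{1-c_j}=2r-2+\frac{2(1-c_ic_j)}{1-c_j^2}<2r.$$

By Lemma 4, the limit point has $\kappa<2r$.

Suppose the limit point fixed $P_t$ for all $t\in[0,1]$. By analyticity it would fix $P_t$ for all real $t$. By Equation (6), the average of $P_t$ over $[-L,L]$ tends to $E/2$ as $L\to\infty$, so it would also fix $E$. Then $2r=\sum_h\langle EV_hE,Q_h\rangle\le\kappa$, a contradiction.

Every limit point therefore has $\int_0^1\|\Phi P_t-P_t\|^2dt>0$. Since the optimal weights are bounded, the claim follows. □

#### F.1.7 Proof of Proposition 3

For tied weights, $\|\Phi\|_{\rm HS}^2=\sum_{h,h'}\langle V_h,V_{h'}\rangle^2\ge\sum_h\|V_h\|^4$. By Lemma 1, $J$ is coercive, so optimal weights exist. Comparison with the identity, as in Appendix F.1.2, shows that they stay bounded. It also shows that every limit point satisfies $\sum_hV_hP_kV_h=P_k$ for $k=0,1$.

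Multiplying on both sides by $I-P_k$ and taking traces gives $\sum_h\|(I-P_k)V_hP_k\|^2=0$. Since $V_h$ is symmetric, it commutes with $P_k$. Hence $P_k\sum_hV_h^2=P_k$, and $\Phi(X)=X\sum_hV_h^2=X$ for every nonempty product $X$ of $P_0$ and $P_1$. So $\Phi$ fixes $\mathcal A$, which contains $P_t$ by Lemma 3. □

#### F.1.8 Proof of Proposition 4

**Passing to a limit.** Replacing $(V_h,Q_h)$ by $(EV_h,EQ_h)$ does not raise the penalty, and it lowers the loss by $\mathbb E\|\Phi(G)-E\Phi(G)E\|^2$. At an optimum this quantity vanishes. The support of $G$ spans the symmetric matrices, so the replacement leaves the predictor unchanged. We may thus assume $V_h=EV_h$ and $Q_h=EQ_h$.

Let $\Omega$ swap the two halves of $\mathbb R^{2d}$, and put $N=0\oplus I$. For a projector $P$ and the task $\xi P$,

$$\mathbb E[G\mid\xi P]=(I\oplus\sigma^2I)+\xi(P\oplus P)\Omega+\xi^2(P\oplus P)N.\tag{12}$$

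The head $V=[0\ \ E]$, $Q=[E\ \ 0]$ has cost one, zero training bias and variance $O(1/n)$. The argument of Lemma 4 shows that the optimal weights stay bounded, and that every limit point has $\kappa\le1$ and zero training bias. Comparing powers of $\xi$ gives, for $k=0,1$,

$$\Phi(I\oplus\sigma^2I)=0,\qquad\Phi((P_k\oplus P_k)\Omega)=P_k,\qquad\Phi((P_k\oplus P_k)N)=0.\tag{13}$$

**Analyzing the limit.** For a unit vector $u$ in the range of $P_k$,

$$1=\sum_h\langle V_h^\top u,(P_k\oplus P_k)\Omega Q_h^\top u\rangle\le\tfrac12\sum_h\big(\|V_h^\top u\|^2+\|Q_h^\top u\|^2\big)\le1.$$

Equality forces $V_h^\top u=\Omega Q_h^\top u$, and this vector lies in the range of $P_k\oplus P_k$. The vectors $u$ span the range of $E$, so $V_h^\top=\Omega Q_h^\top$. Therefore $\sum_hV_h(P_k\oplus P_k)V_h^\top=P_k$, which forces $(P_k\oplus P_k)V_h^\top(I-P_k)=0$. Together these facts give $V_h(P_k\oplus P_k)=P_kV_h$.

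Consequently $\Phi((X\oplus X)Y)=X\Phi(Y)$ for all $X\in\mathcal A$ and all $Y$. Equation (13) now gives $P_k\Phi(\Omega)=P_k$ and $P_k\Phi(N)=0$. Hence $X\Phi(\Omega)=X$ and $X\Phi(N)=0$ for every $X\in\mathcal A$. Taking $X=P_t$ and using Equation (12) shows that the bias at $P_t$ is zero. □

### F.2 Auxiliary Results

**Lemma 5 (The Projector as a Group Average).** *Let $\Gamma$ be the subgroup of $\mathcal O$ that fixes $\mathcal T$ pointwise, with Haar probability measure $dT$. Then $\Pi=\int_\Gamma T\,dT$. In particular, $\Pi$ lies in the convex hull of $\mathcal O$.*

*Proof.* The Haar average is the orthogonal projector onto the fixed space of $\Gamma$. Every $T\in\mathcal O$ satisfies $T(AB^\top C)=T(A)T(B)^\top T(C)$, so this space contains $\mathcal A$.

For the reverse inclusion, put $N_X=\begin{bmatrix}0&X\\0&0\end{bmatrix}$. Let $\mathfrak B$ be the real algebra generated by $I$, $I_p\oplus0$, and all $N_W$ and $N_W^\top$ with $W\in\mathcal T$. The upper right block of any element of $\mathfrak B$ lies in $\mathcal A$. We use the double commutant theorem: a real matrix algebra that contains $I$ and is closed under transposition equals its double commutant. This is the density theorem [18, Chapter XVII], since such an algebra acts semisimply.

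The commutant $\mathfrak B'$ is closed under transposition, and it is spanned by its orthogonal elements. Indeed, a symmetric element is a combination of its spectral projectors $F$, and each $2F-I\in\mathfrak B'$ is orthogonal. A skew-symmetric element $A$ is the derivative at zero of the orthogonal matrices $e^{tA}\in\mathfrak B'$.

An orthogonal element of $\mathfrak B'$ has the form $O_1\oplus O_2$ with $O_1W=WO_2$ on $\mathcal T$, so it defines an element of $\Gamma$. If $\Gamma$ fixes $X$, then $N_X$ commutes with all these elements. Hence $N_X\in\mathfrak B''=\mathfrak B$, and $X\in\mathcal A$. □

**Lemma 6 (Finiteness of the Threshold).** *The constant $K$ in Equation (7) is finite.*

*Proof.* Choose a basis $W_1,\dots,W_k$ of $\mathcal T$ with spectral norms at most one. The second-moment operator of $\mu$ is positive definite on $\mathcal T$. So there is a constant $C$, independent of $T\in\mathcal O$, with $\max_i\|TW_i-W_i\|^2\le C\,\mathbb E\|TW-W\|^2$.

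Let $X$ be an alternating product of $\ell$ basis elements, as in Equation (4). The map $T$ acts on $X$ factor by factor and preserves spectral norms. Replacing one factor at a time gives $\|TX-X\|\le\ell\max_i\|TW_i-W_i\|$. Finitely many such products form a basis of $\mathcal A$, and the coordinates of $\Pi\zeta$ in this basis have finite second moments. Cauchy–Schwarz completes the proof. □
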